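# ELIMINATION AT REAL ZEROS AND THE NUMBER OF FACIAL REDUCTION STEPS FOR SOS REPRESENTATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Waki and Muramatsu showed that the elimination method for a sparse SOS polynomial is a partial run of a facial reduction algorithm (FRA). We extend their theorem to a method which eliminates terms of Taylor expansions, and thus uses the coefficients of the polynomial. We also prove a converse: the method agrees with the fastest FRA at every step, so it yields the minimal face and the singularity degree. The converse is proved for the full monomial basis and for a class of sparse bases, assuming that all degeneracy comes from finitely many real zeros which satisfy an interpolation condition. Finally, for $n$ variables and degree $2r\ge4$, the worst-case singularity degree is at least $N/12$, where $N=\binom{n+r}{r}$ is the order of the Gram matrix. It is $(1-o(1))N$ when $n/r$ tends to $0$ or to $\infty$.

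Key words: Facial Reduction Algorithm, Singularity Degree, Sums of Squares, Semidefinite Programming.

## 1. INTRODUCTION

Writing a polynomial as a sum of squares (SOS) is a semidefinite program (SDP), which is often large and often lacks an interior feasible solution. The *elimination method for a sparse SOS polynomial* (EMSSOSP) of Kojima *et al.* [7] shrinks this SDP by deleting monomials. The facial reduction algorithm (FRA) of Borwein and Wolkowicz [3] shrinks any feasible SDP to its minimal face. The least number of steps it needs is the *singularity degree*, which controls Sturm's error bound [14].

Waki and Muramatsu [16, Theorem 3.3] proved that FRA can reproduce every run of EMSSOSP. They also observed that FRA may go further, because EMSSOSP ignores the coefficients. Their theorem was extended to constrained problems in [17]; see also [5, Section 6.4]. Permenter and Parrilo [9, 10] search for FRA steps within tractable approximations of the semidefinite cone. Laplagne [8], following Peyrl and Parrilo [11], obtains FRA steps from real zeros and singular principal submatrices. These methods give valid steps, but in general they do not identify the largest possible steps or their number. Singularity degrees have recently been studied for relaxations of binary programs [6].

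This paper strengthens the theorem of [16] in three ways.

1. We introduce the *local elimination method* (LEM), which contains EMSSOSP, and show that FRA can reproduce it for every SOS polynomial (Theorem 3.2).
2. We prove the converse for a class of monomial bases which includes the full one, under the conditions (H1)–(H3) below on the real zeros. There no FRA step removes more than the greedy step of LEM, and LEM ends at the minimal face (Theorem 3.3).
3. For degree at least four, we determine how many FRA steps may remain after EMSSOSP, up to a factor of 12. The answer is asymptotically exact when the degree or the number of variables is fixed and the other grows (Theorem 3.7).

LEM takes points and local coordinates as input. We do not study how to compute them.

We write $\mathbb N=\{0,1,\dots\}$ and $\mathbb N^n_r=\{\alpha\in\mathbb N^n\mid\sum_i\alpha_i\le r\}$, and $e_1,\dots,e_n$ are the unit vectors. For $G\subseteq\mathbb N^n$, $\mathbb R[G]$ is the span of the monomials $x^\alpha$ with $\alpha\in G$. For spaces $U,U'$ of polynomials, $U\cdot U'$ is the span of all products. We distinguish $2B=\{2\beta\mid\beta\in B\}$ from $B+B$.

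## 2. THE LOCAL ELIMINATION METHOD

Let $G\subseteq\mathbb N^n$ be finite. We assume that $f$ has an *SOS representation with $G$*, that is, $f=\sum_jg_j^2$ with $g_j\in\mathbb R[G]$. With $u_G(x)=(x^\alpha:\alpha\in G)$, the corresponding SDP is

$$\text{Find } V\in\mathbb S_+^{\#(G)}\quad\text{subj. to}\quad f(x)=u_G(x)^TVu_G(x)\quad(\forall x\in\mathbb R^n).\tag{1}$$

Let $F$ be the support of $f$. EMSSOSP starts from $E=G$, and replaces $E$ by $H$ whenever $E=H\cup B$, $B\neq\emptyset$ and

$$(B+B)\cap F=\emptyset,\qquad(B+B)\cap(E+H)=\emptyset.\tag{2}$$

We apply a similar rule to Taylor expansions. A *chart with center* $z\in\mathbb R^n$ is a tuple $\varphi\in\mathbb R[[t_1,\dots,t_n]]^n$ with $\varphi(0)=z$ and invertible Jacobian at $0$. Fix finitely many charts. Let $\Omega$ be a disjoint union of copies of $\mathbb N^n$, one for each chart. Sums of elements or subsets of $\Omega$ are always formed within each copy.

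If $\alpha$ lies in the copy of the chart $\varphi$, then $[g]_\alpha$ denotes the coefficient of $t^\alpha$ in $g\circ\varphi$. From now on we put

$$\operatorname{supp}g=\{\alpha\in\Omega\mid[g]_\alpha\ne0\},\qquad F=\operatorname{supp}f,$$

$$I(E)=\{g\in\mathbb R[x]\mid\operatorname{supp}g\subseteq E\},\qquad U(E)=I(E)\cap\mathbb R[G]\qquad(E\subseteq\Omega).$$

A nonempty finite set $B\subseteq E$ is *removable from $E$* if, with $H=E\setminus B$,

$$2B\cap F=\emptyset,\qquad 2B\cap(E+H)=\emptyset.\tag{3}$$

A finite union of removable sets is removable.

**Algorithm 2.1.** (*LEM($E^0$)*)

**Input:** Charts, and a set $E^0\subseteq\Omega$ with $U(E^0)=\mathbb R[G]$.

**Step 1:** Put $i=0$.

**Step 2:** If no set is removable from $E^i$, return $E^i$.

**Step 3:** Choose a removable set $B^i$ and put $E^{i+1}=E^i\setminus B^i$. Increase $i$ by one and repeat Step 2.

A run is *greedy* if each $B^i$ contains all sets removable from $E^i$. Since (2) implies (3), every step of EMSSOSP is a step of LEM($G$) for the single chart $\varphi(t)=t$.

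We call $E\subseteq\Omega$ an *upper set* if $\Omega\setminus E$ is finite and $E$ is closed under adding unit vectors. Then $I(E)$ is an ideal. Suppose that the centers are distinct, and let $\mathfrak m$ be their vanishing ideal. By the Chinese remainder theorem, the charts identify $\mathbb R[x]/\mathfrak m^j$ with a product of copies of $\mathbb R[[t]]/(t)^j$. Hence finitely many coefficients $[g]_\alpha$ of a polynomial can be prescribed freely. Moreover, for upper sets $E$ and $J$,

$$I(E)\,I(J)=I(E+J),\tag{4}$$

because for large $j$ both ideals contain $\mathfrak m^j$ and have the same image modulo $\mathfrak m^j$.

Next we describe the monomial bases for which we prove the converse. Let $A\subseteq\mathbb N^n$ be a finite set containing $0,e_1,\dots,e_n$. Put $A_0=\{0\}$, $A_j=A_{j-1}+A$ and $P_j=\mathbb R[A_j]$. A *move* replaces at most $r+1$ members of a multiset of elements of $A$ by equally many elements of $A$ with the same sum. We call $A$ *$r$-connected* if any two multisets with the same size and the same sum are joined by moves.

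This means that the homogeneous toric ideal of $A$ is generated in degree at most $r+1$ (see [15, Chapter 5]). So every such $A$ is $r$-connected for large $r$. The set $A=\mathbb N^n_1$ is $r$-connected for all $r$, and it gives the full basis $A_r=\mathbb N^n_r$.

**Lemma 2.2.** *Let $r\ge1$ and let $A$ be $r$-connected. Let $I,I'$ be ideals with $P_{r-1}+I=P_{r-1}+I'=\mathbb R[x]$. Write $I_j=I\cap P_j$ and $I'_j=I'\cap P_j$. Then*

*(i) $I_{r+j}=P_j\cdot I_r$ for all $j\ge0$; in particular, $I_r$ generates $I$;*

*(ii) $(II')\cap P_{2r}=I_r\cdot I'_r$.*

For $A=\mathbb N^n_1$ this follows from known regularity bounds for products of ideals [4, 13]. Blekherman *et al.* [1] used such bounds to compute dimensions of exposed faces of the SOS cone. A direct proof for general $A$ is given in Appendix A.

## 3. AN FRA AND ITS RELATIONSHIP WITH LEM

**3.1. A facial reduction algorithm.** We identify elements of $\mathbb R[G]$ with their coefficient vectors. The faces of $\mathbb S_+^{\#(G)}$ are the sets $\mathcal F(U)=\{V\succeq0\mid\operatorname{range}V\subseteq U\}$, where $U$ is a subspace of $\mathbb R[G]$. The minimal face of (1) is $\mathcal F(U_f)$, where $U_f$ is spanned by the polynomials $g_j$ of all SOS representations of $f$ with $G$.

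As in [16], FRA for (1) uses matrices $W=(y(x^{\alpha+\beta}))_{\alpha,\beta\in G}$, where $y$ is a linear functional with $y(f)=0$. We have $W\in\mathcal F(U)^*$ exactly when $y(g^2)\ge0$ for all $g\in U$. We then call $y$ a *certificate on $U$*, and put

$$\ker_Uy=\{g\in U\mid y(g^2)=0\}.$$

This is a subspace, and $\mathcal F(U)\cap\{W\}^\perp=\mathcal F(\ker_Uy)$. By the Cauchy–Schwarz inequality,

$$y\ \text{ vanishes on }\ (\ker_Uy)\cdot U.\tag{5}$$

FRA starts from $U=\mathbb R[G]$. A *step* replaces $U$ by a proper subspace of the form $\ker_Uy$. Let $T(U)$ be the intersection of $\ker_Uy$ over all certificates on $U$. The following facts are standard.

**Lemma 3.1.** *(i) $T(U)=\ker_Uy$ for a single certificate $y$.*

*(ii) If $U'\subseteq U$, then $T(U')\subseteq T(U)$.*

*(iii) If $U_f\subseteq U$, then $U_f\subseteq T(U)$, and $T(U)=U$ holds if and only if $U=U_f$.*

*Proof:* Adding certificates intersects their kernels, which gives (i). A certificate on $U$ is a certificate on $U'$, which gives (ii). The inclusion in (iii) follows from $0=y(f)=\sum_jy(g_j^2)$. The rest of (iii) is the theorem of the alternative on which FRA is based [3, 5]. $\square$

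Thus after $i$ steps every run of FRA holds a subspace containing $T^i(\mathbb R[G])$, and one run attains all these subspaces. The singularity degree of (1) is therefore

$$\operatorname{sd}(f)=\min\{i\mid T^i(\mathbb R[G])=U_f\}.$$

If $f\neq0$, then $\operatorname{sd}(f)\le\#(G)-1$.

**3.2. A relationship between FRA and LEM.** For the chart $\varphi(t)=t$ and $E^0=G$, the next theorem contains Theorem 3.3 of [16]. The strictly convex weights in its proof are a known device from the tropicalization of semidefinite and pseudo-moment cones [2, 18].

**Theorem 3.2.** *If $B$ is removable from $E$, then there is a certificate $y$ on $U(E)$ with $\ker_{U(E)}y=U(E\setminus B)$. Hence, for any run of LEM, FRA for (1) can generate the faces $\mathcal F(U(E^0)),\mathcal F(U(E^1)),\dots$, with repetitions omitted.*

*Proof:* Let $\lambda=\#(B)$ and define

$$y(g)=\sum_{\beta\in B}\lambda^{\|\beta\|^2}[g]_{2\beta},$$

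where $\|\cdot\|$ is the Euclidean norm. By (3), $y(f)=0$. Also by (3), if $\gamma,\delta\in E$ and $\gamma+\delta\in2B$, then $\gamma,\delta\in B$. So for $g\in U(E)$,

$$y(g^2)=\sum_{\gamma,\delta\in B}Y_{\gamma\delta}[g]_\gamma[g]_\delta,$$

where $Y_{\gamma\delta}=\lambda^{\|\beta\|^2}$ if $\gamma+\delta=2\beta$ with $\beta\in B$, and $Y_{\gamma\delta}=0$ otherwise. If $\gamma\ne\delta$ and $Y_{\gamma\delta}\neq0$, then $\gamma-\delta$ is a nonzero even vector, and

$$\frac{Y_{\gamma\delta}}{\sqrt{Y_{\gamma\gamma}Y_{\delta\delta}}}=\lambda^{-\|\gamma-\delta\|^2/4}\le\frac1\lambda .$$

After diagonal scaling, $Y$ is therefore strictly diagonally dominant, so it is positive definite. Hence $y(g^2)\ge0$, with equality exactly when $[g]_\beta=0$ for all $\beta\in B$. $\square$

Our main theorem is the converse.

**Theorem 3.3.** *Let $G=A_r$, where $r\ge1$ and $A$ is $r$-connected, and let the charts have distinct centers. Assume that an upper set $D\subseteq\Omega$ satisfies the following conditions.*

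*(H1) $P_{r-1}+I(D)=\mathbb R[x]$.*

*(H2) $F\subseteq D+D$.*

*(H3) $f-\sum_jp_j^2$ has an SOS representation with $G$, for some polynomials $p_j$ which span $U(D)$.*

*Then LEM($\Omega$) has a greedy run, and this run is finite, say $E^0,\dots,E^s$. It satisfies*

$$T^i(\mathbb R[G])=U(E^i)\qquad(i=0,\dots,s).\tag{6}$$

*Moreover, $\operatorname{sd}(f)=s$, the minimal face of (1) is $\mathcal F(U(E^s))$, and $\dim U(E^s)=\#(G)-\#(\Omega\setminus E^s)$.*

Condition (H1) says that $P_{r-1}$ interpolates the Taylor coefficients outside $D$. Conditions (H2) and (H3) say that $f$ vanishes as prescribed by $D$ and has no other degeneracy. Both hold whenever $f=\sum_jp_j^2$ and the $p_j$ span $U(D)$. In general $E^s$ may be larger than $D$.

*Proof:* By (H3), $U(D)\subseteq U_f$. Let $E$ be an upper set with $D\subseteq E$ and $U_f\subseteq U(E)$. The set $E=\Omega$ has these properties.

**Claim 1.** *If $B$ is removable from $E$, then $H=E\setminus B$ is an upper set with $D\subseteq H$ and $U_f\subseteq U(H)$.*

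*Proof of Claim 1:* Let $\alpha\in H$. Then $\alpha+e_i\in E$ and $2(\alpha+e_i)=(\alpha+2e_i)+\alpha\in E+H$. So $\alpha+e_i\notin B$, and $H$ is an upper set.

Theorem 3.2 and Lemma 3.1 give $U_f\subseteq U(H)$. Hence the ideal $I(H)$ contains $U(D)$, which generates $I(D)$ by Lemma 2.2(i). Thus $I(D)\subseteq I(H)$. Since finitely many coefficients can be prescribed freely, $D\subseteq H$. $\square$

By Claim 1, all removable sets lie in the finite set $E\setminus D$. Let $B$ be their union, which is empty or removable, and put $H=E\setminus B$.

**Claim 2.** $T(U(E))=U(H)$.

*Proof of Claim 2:* Theorem 3.2 gives $T(U(E))\subseteq U(H)$. For the other inclusion, let $y$ be any certificate on $U(E)$, and let $Z=\ker_{U(E)}y$. We have $U(D)\subseteq U_f\subseteq Z$. Choose a maximal upper set $J$ such that $D\subseteq J\subseteq E$ and $U(J)\subseteq Z$.

Suppose that some $\alpha\in E\setminus J$ satisfies $2\alpha\in E+J$. Take one with the largest coordinate sum. Since $2(\alpha+e_i)\in E+J$, we have $\alpha+e_i\in J$ for all $i$. So $J\cup\{\alpha\}$ is an upper set.

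By (H1) there is $g\in P_{r-1}$ with $[g]_\alpha=1$ and $\operatorname{supp}g\subseteq D\cup\{\alpha\}$. Then $U(J\cup\{\alpha\})=U(J)+\mathbb Rg$, and

$$\operatorname{supp}g^2\subseteq\{2\alpha\}\cup(\alpha+D)\cup(D+D)\subseteq E+J.$$

The ideals $I(E)$ and $I(J)$ contain $I(D)$, so Lemma 2.2 applies to them. Together with (4), it gives

$$g^2\in\bigl(I(E)I(J)\bigr)\cap P_{2r}=U(E)\cdot U(J).$$

By (5), $y(g^2)=0$. Hence $U(J\cup\{\alpha\})\subseteq Z$, which contradicts the choice of $J$.

Therefore $2(E\setminus J)$ is disjoint from $E+J$. It is also disjoint from $F$, because $F\subseteq D+D\subseteq E+J$. So $E\setminus J$ is empty or removable. This gives $H\subseteq J$ and $U(H)\subseteq Z$. $\square$

By induction, the two claims show that the greedy run exists, is finite and satisfies (6). By (H1), $\dim U(E^i)=\#(G)-\#(\Omega\setminus E^i)$, so the spaces $U(E^i)$ decrease strictly. Finally, Claim 2 gives $T(U(E^s))=U(E^s)$, and so $U(E^s)=U_f$ by Lemma 3.1(iii). $\square$

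**Example 3.4.** Let $f=(x^2-1)^2$ and $G=\{0,1,2\}$. This is the dehomogenized form of Example 3.4 in [16], where FRA does better than EMSSOSP. Take the charts $\pm1+t$, and $D=\{1,2,\dots\}$ in both copies. Then $U(D)=\mathbb R(x^2-1)$ and (H1)–(H3) hold. LEM removes both copies of $0$, and reaches the minimal face in one step.

**Example 3.5.** In Theorem 3.3, suppose that one copy of $\mathbb N^n$ meets $D$ in

$$D_L=\mathbb N^n\setminus\{0,e_1,\dots,(L-1)e_1\}.$$

We show by induction that in this copy $E^i=D_i$ for $i\le L$. Let $i<L$. The set $\{ie_1\}$ is removable, because $2ie_1\notin D_i+D_{i+1}$ and this sumset contains $D_L+D_L$. No element of $D_L$ is removed, by Claim 1. For $i<j<L$, the identity $2je_1=(j-1)e_1+(j+1)e_1$ shows, by downward induction on $j$, that $je_1$ is not removed.

So if all copies have this form, then $\operatorname{sd}(f)$ is the largest $L$ which occurs.

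For the following polynomials, the hypotheses become automatic after applying the usual multiplier $\theta=1+\|x\|^2$.

**Corollary 3.6.** *Let $f\ge0$ have degree $2\rho$, a positive definite leading form and finitely many real zeros. Assume that each zero has a convergent chart in which $f=\sum_{\alpha\in\Gamma}t^{2\alpha}$ for a finite set $\Gamma$. Then, for all large $r$, the polynomial $\theta^{r-\rho}f$ satisfies (H1)–(H3) with $G=\mathbb N^n_r$ and with $D=\Gamma+\mathbb N^n$ in each copy.*

*Proof:* The zeros are isolated, so each $\Gamma$ meets every coordinate axis and $D$ is an upper set. Condition (H2) is clear, and (H1) holds for all $r$ from some $r_0\ge\rho$ on. Let the $p_j$ be a basis of $I(D)\cap P_{r_0}$, and put $h=\theta^{r_0-\rho}f-\varepsilon\sum_jp_j^2$.

In each chart, $(p_j)_j=C(t)v$, where $v=(t^\alpha)_{\alpha\in\Gamma}$ and $C$ is an analytic matrix. Hence $h=v^T(\theta^{r_0-\rho}\mathrm{Id}-\varepsilon C^TC)v$. For small $\varepsilon>0$, the middle matrix is positive definite on a fixed neighborhood of $0$. So $h$ is a sum of squares in $\mathbb R[[t]]$ and is positive on the punctured neighborhood. By compactness, for small $\varepsilon$ the homogenization $\tilde h$ of degree $2r_0$ is nonnegative on the unit sphere, and its only zeros there come from those of $f$.

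We use Scheiderer's local-global principle [12, Corollary 3.17] for the sphere: a nonnegative polynomial function with finitely many zeros is a sum of squares of polynomial functions, provided it is a sum of squares in the completed local ring at each zero. Apply this to the even function $\tilde h$, split the squared polynomials into even and odd parts, and homogenize. This shows that $\theta^ih$ is SOS for all large $i$.

Finally, $\varepsilon\theta^i\sum_jp_j^2$ is a sum of squares of polynomials which span $I(D)\cap P_{r_0+i}$, by Lemma 2.2(i). This is (H3) for $r=r_0+i$. $\square$

By the splitting lemma, the assumption on charts holds if the Hessian has rank at least $n-1$ at each zero. Then $f=t_1^{2L}+t_2^2+\dots+t_n^2$ in a suitable chart. By Example 3.5, $\operatorname{sd}(\theta^{r-\rho}f)$ is the largest such $L$ for all large $r$.

**3.3. The number of steps of FRA.** Sturm [14] showed that a general SDP can need nearly as many steps as the order of its matrix. The constraint matrices of (1) are fixed by $G$, and only the right-hand side varies. We show that the same behavior still occurs.

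Call $f$ *full* if every monomial of $G$ occurs in some element of $U_f$. For such $f$, neither EMSSOSP nor any other facial reduction can delete a monomial.

**Theorem 3.7.** *(i) Let $G=A_r$, where $r\ge1$ and $A$ is $r$-connected. Then there is a full polynomial $f$ with $\operatorname{sd}(f)=\#(A_{r-1})$.*

*(ii) Let $G=\mathbb N^n_r$ with $r\ge2$, and let $N=\#(G)$. Then there is a full polynomial $f$ with*

$$\operatorname{sd}(f)\ \ge\ \max\Bigl\{\frac r{n+r},\ 1-3\sqrt{\frac rn}\Bigr\}\,N\ \ge\ \frac N{12}.$$

*In particular, the worst-case singularity degree is $(1-o(1))N$ as $n/r\to0$ and as $n/r\to\infty$.*

*Proof:* Applying the operators $(\tau\,d/d\tau)^j$, $0\le j<L$, at $\tau=1$ gives a Vandermonde matrix. Hence

$$\text{any $L$ distinct powers of $\tau$ form a basis of }\mathbb R[\tau]/(\tau-1)^L.\tag{7}$$

(i) Let $L=\#(A_{r-1})$. Choose positive integers $w_1=1,w_2,\dots,w_n$ such that the numbers $w^T\alpha$, $\alpha\in G$, are distinct. Use the single chart

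$$x_1=1+t_1,\qquad x_i=(1+t_1)^{w_i}+t_i\quad(i\ge2),$$

and let $D=D_L$. Then $g\in I(D)$ if and only if $(\tau-1)^L$ divides $g(\tau^{w_1},\dots,\tau^{w_n})$. So (H1) follows from (7).

Let $f$ be the sum of the squares of a basis of $U(D)$. Theorem 3.3 and Example 3.5 give $\operatorname{sd}(f)=L$. By (7), any $L+1$ monomials of $G$ have a linear combination in $U(D)$ with no zero coefficient. Since $\#(G)>L$, the polynomial $f$ is full.

(ii) The first bound is (i), because $\#(\mathbb N^n_{r-1})=rN/(n+r)$. The second bound needs a different construction and is proved in Appendix B. If $n\le11r$, then $r/(n+r)\ge1/12$. Otherwise $1-3\sqrt{r/n}>1-3/\sqrt{11}>1/12$. $\square$

The condition $r\ge2$ is necessary. For $G=\mathbb N^n_1$ the matrix $V$ in (1) is unique, and $\operatorname{sd}(f)\le1$. When $n$ and $r$ are comparable, we determine the worst case only up to a constant factor.

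## REFERENCES

[1] G. Blekherman, S. Iliman and M. Kubitzke, "Dimensional differences between faces of the cones of nonnegative polynomials and sums of squares", arXiv:1305.0642.

[2] G. Blekherman, F. Rincón, R. Sinn, C. Vinzant and J. Yu, "Moments, sums of squares, and tropicalization", arXiv:2203.06291.

[3] J. M. Borwein and H. Wolkowicz, "Regularizing the abstract convex program", J. Math. Anal. Appl. 83 (1981) 495–530.

[4] A. Conca and J. Herzog, "Castelnuovo–Mumford regularity of products of ideals", Collect. Math. 54 (2003) 137–152.

[5] D. Drusvyatskiy and H. Wolkowicz, "The many faces of degeneracy in conic optimization", arXiv:1706.03705.

[6] H. Hu, "Sharp singularity-degree bounds for equality-generated SDP-RLT relaxations of binary programs", arXiv:2608.29945.

[7] M. Kojima, S. Kim and H. Waki, "Sparsity in sums of squares of polynomials", Math. Program. 103 (2005) 45–62.

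[8] S. Laplagne, "Facial reduction for exact polynomial sum of squares decompositions", arXiv:1810.04215.

[9] F. Permenter and P. A. Parrilo, "Basis selection for SOS programs via facial reduction and polyhedral approximations", Proc. 53rd IEEE Conference on Decision and Control, 2014.

[10] F. Permenter and P. A. Parrilo, "Partial facial reduction: simplified, equivalent SDPs via approximations of the PSD cone", Math. Program. 171 (2018) 1–54.

[11] H. Peyrl and P. A. Parrilo, "Computing sum of squares decompositions with rational coefficients", Theoret. Comput. Sci. 409 (2008) 269–281.

[12] C. Scheiderer, "Sums of squares on real algebraic curves", Math. Z. 245 (2003) 725–760.

[13] J. Sidman, "On the Castelnuovo–Mumford regularity of products of ideal sheaves", Adv. Geom. 2 (2002) 219–229.

[14] J. F. Sturm, "Error bounds for linear matrix inequalities", SIAM J. Optim. 10 (2000) 1228–1248.

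[15] B. Sturmfels, *Gröbner Bases and Convex Polytopes*, American Mathematical Society, 1996.

[16] H. Waki and M. Muramatsu, "A facial reduction algorithm for finding sparse SOS representations", Oper. Res. Lett. 38 (2010) 361–365. Numbering follows the preprint of November 2009.

[17] H. Waki and M. Muramatsu, "An extension of the elimination method for a sparse SOS polynomial", J. Oper. Res. Soc. Japan 54 (2011) 161–190.

[18] J. Yu, "Tropicalizing the positive semidefinite cone", arXiv:1309.6011.

## APPENDIX A. A PROOF OF LEMMA 2.2

For each $\alpha\in A_r$, choose $b_\alpha\in I$ and $b'_\alpha\in I'$ which differ from $x^\alpha$ by elements of $P_{r-1}$.

(i) Let $g\in I_{r+j}$. Each monomial of $g$ is $x^{\gamma+\alpha}$ with $\gamma\in A_j$ and $\alpha\in A_r$. Subtracting the corresponding combination of the $x^\gamma b_\alpha$ leaves an element of $I_{r+j-1}$. Induction on $j$ proves (i). The case $j=0$ also shows that $I_r$ is spanned by $I_{r-1}$ and the $b_\alpha$.

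(ii) Put $Q_j=P_j\cdot I_r\cdot I'_r$. By (i), $Q_j=I_{r+j}\cdot I'_r=I_r\cdot I'_{r+j}$ and $II'=\bigcup_jQ_j$. So it suffices to prove

$$Q_j\cap P_{2r+j-1}\subseteq Q_{j-1}\qquad(j\ge1).\tag{8}$$

Take an ordered list of $j+2r$ elements of $A$, and cut it into three blocks of lengths $j,r,r$ with sums $\gamma,\alpha,\beta$. Assign to the list the class of $x^\gamma b_\alpha b'_\beta$ in $Q_j/Q_{j-1}$. These classes span the quotient, because $P_j\cdot I_{r-1}\subseteq I_{r+j-1}$, and likewise for $I'$.

If $\gamma+\alpha=\bar\gamma+\bar\alpha$, then $x^\gamma b_\alpha-x^{\bar\gamma}b_{\bar\alpha}\in I_{r+j-1}$. So the class is unchanged when we alter the first two blocks and keep their total sum. The same holds for the first and third blocks.

Since $j\ge1$, we may in particular exchange the first entry with any other entry. The class is therefore invariant under all permutations, and hence under all moves. By $r$-connectedness, it depends only on the sum $\sigma$ of the list. Denote it by $v_\sigma$.

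If $\sigma\in A_{2r+j-1}$, we can choose a list with first entry $0$. Then $\gamma\in A_{j-1}$ and $v_\sigma=0$. The natural map $Q_j/Q_{j-1}\to P_{2r+j}/P_{2r+j-1}$ sends the remaining $v_\sigma$ to the classes of the $x^\sigma$, which are linearly independent. So this map is injective, which is (8). $\square$

## APPENDIX B. A PROOF OF THE SECOND BOUND IN THEOREM 3.7

After homogenization, we work with forms of degree $2r$ in $n+1$ variables and with the basis of all monomials of degree $r$. Let $S_j(z)$ be the space of forms of degree $j$ in the variables $z$.

A form $q\in S_r(z)$ is a *key* for an SOS form $f$ if $\operatorname{sd}(f+q^2)=0$. Equivalently, every certificate for $f$ on $S_r(z)$ whose kernel contains $q$ has kernel $S_r(z)$.

The next lemma adds variables so that FRA must take many steps before it can start on the old polynomial.

**Lemma B.1.** *Let $r\ge2$ and let $m\ge4$ be even. Let $f'\in S_{2r}(z)$ be an SOS form in $k$ variables which has a key and satisfies $\operatorname{sd}(f')\ge1$. Put $\mu=\dim S_{r-1}(z)$. Then there is an SOS form $f$ of degree $2r$ in $k+m+1$ variables which has a key and satisfies*

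$$\operatorname{sd}(f)\ge\operatorname{sd}(f')+m\mu-1.$$

*Proof:* Define the curve $\gamma$ by $\gamma_i(\tau)=(1+\tau)^{r^{i-1}}$ for $i=1,\dots,k$. Along $\gamma$, the monomials of degree $r-1$ become distinct powers of $1+\tau$. By (7), $S_{r-1}(z)$ has a basis $M_0,\dots,M_{\mu-1}$ with

$$M_b(\gamma(\tau))=\tau^b+O(\tau^\mu).$$

Put $M_\mu=0$ and $\ell=m\mu-1$. With new variables $x=(x_0,\dots,x_m)$, define

$$h_{a+mb}=x_aM_b,\qquad w_b=x_mM_b-x_0M_{b+1}\qquad(0\le a<m,\ 0\le b<\mu),$$

and $h_{\ell+1}=0$. The forms $h_0,\dots,h_\ell,w_0,\dots,w_{\mu-1}$ are a basis of the forms in $S:=S_r(x,z)$ which are linear in $x$.

Let $K\subseteq S$ consist of the forms which vanish under the substitution $x_a=ct^a$, where $c$ and $t$ are new variables. It contains the multiples of degree $r$ of all the quadrics

$$x_ax_b-x_{a'}x_{b'}\qquad(a+b=a'+b').\tag{9}$$

Let the $\kappa_j$ be a basis of $K$, and let $q'$ be a key for $f'$. Define

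$$f=\sum_j\kappa_j^2+\sum_bw_b^2+(h_\ell-q')^2+f'.\tag{10}$$

We write $T$ and $T'$ for the operators of Section 3.1 belonging to $f$ and $f'$.

**Claim 1.** $T^\ell(S)\supseteq S_r(z)$.

*Proof of Claim 1:* For $0\le i\le\ell$, put

$$U_i=K+\operatorname{span}\{w_b\}+\operatorname{span}\{h_i,\dots,h_\ell\}+S_r(z).$$

By Lemma 3.1(ii), it suffices to show $T(U_i)\supseteq U_{i+1}$ for $i<\ell$. Let $y$ be a certificate on $U_i$ with kernel $Z$. By (10), $Z$ contains $K$, all $w_b$ and $h_\ell-q'$, and $y(f')=0$. By (5), $y$ vanishes on $K\cdot S_r(z)$. Hence it vanishes on the product of any quadric (9) with any element of $S_{2r-2}(z)$.

We prove $h_j\in Z$ for $j=\ell,\ell-1,\dots,i+1$. Assume $h_{j+1}\in Z$, and write $j=a+mb$ with $0\le a<m$. Note that $h_{j-1}\in U_i$.

If $a\ge1$, then $x_{a+1}M_b$ equals $h_{j+1}$ or $h_{j+1}+w_b$, so it lies in $Z$. Thus

$$y(h_j^2)=y(x_{a-1}x_{a+1}M_b^2)=y(h_{j-1}\cdot x_{a+1}M_b)=0.$$

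If $a=0$, then $b\ge1$ and $h_j=x_mM_{b-1}-w_{b-1}$. Thus

$$y(h_j^2)=y(x_0x_mM_{b-1}M_b)=y(x_{m-1}M_{b-1}\cdot x_1M_b)=y(h_{j-1}h_{j+1})=0.$$

In particular $h_\ell\in Z$, and so $q'\in Z$. Since $q'$ is a key for $f'$, we get $S_r(z)\subseteq Z$. Hence $U_{i+1}\subseteq Z$. $\square$

**Claim 2.** $U_f\cap S_r(z)\subseteq U_{f'}$.

*Proof of Claim 2:* For $g\in S$, let $g^0=g(0,z)$ and let $g^1$ be the part of $g$ linear in $x$. Let $\xi(g)$ be the coordinate of $h_\ell$ in $g^1$, with respect to the basis above.

Take any representation $f=\sum_jg_j^2$ and substitute $x_a=ct^a$. Then $f$ becomes

$$c^2\sum_b(t^mM_b-M_{b+1})^2+(ct^{m-1}M_{\mu-1}-q')^2+f'.\tag{11}$$

This has degree two in $c$. So each $g_j$ becomes a polynomial of degree at most one in $c$, namely $g_j^0+c\,g_j^1(1,t,\dots,t^m,z)$.

Along the curve $x_a=t^a$, $z=\gamma(t^m)$, we have $h_i=t^i+O(t^{\ell+1})$ and $w_b=O(t^{\ell+1})$. Comparing coefficients of $c^2$ gives $\sum_j(g_j^1)^2=O(t^{2\ell})$ along this curve. So each $g_j^1$ is $O(t^\ell)$, and it is therefore a combination of $h_\ell$ and the $w_b$. Hence

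$$g_j^1(1,t,\dots,t^m,z)=B_j(z)+\xi(g_j)\,t^{m-1}M_{\mu-1}+t^mC_j(z)$$

for some forms $B_j$ and $C_j$.

Now compare the coefficients of $c^0$, $ct^{m-1}$ and $c^2t^{2m-2}$ with those of (11). Since $2m-2\notin\{0,m-1,m,2m-1,2m\}$, we obtain

$$\sum_j(g_j^0)^2=q'^2+f',\qquad\sum_j\xi(g_j)g_j^0=-q',\qquad\sum_j\xi(g_j)^2=1.$$

It follows that $\sum_j(g_j^0+\xi(g_j)q')^2=f'$. So the linear map $g\mapsto g^0+\xi(g)q'$ sends $U_f$ into $U_{f'}$. This map is the identity on $S_r(z)$, which proves the claim. $\square$

**Claim 3.** *$q=x_0^r+x_m^r$ is a key for $f$.*

*Proof of Claim 3:* Let $y$ be a certificate on $S$ whose kernel $Z$ contains $q$. Since $K\subseteq Z$, the functional $y$ vanishes on all multiples of degree $2r$ of the quadrics (9). As $m$ is even,

$$0=y(x_0^rq)=y(x_0^{2r})+y(x_{m/2}^{2r}).$$

Both terms are nonnegative, so $x_0^r\in Z$, and then $x_m^r\in Z$. For $0<a<m$ we have $y(x_a^{2r})=y(x_{a-1}^rx_{a+1}^r)$, so $x_a^r\in Z$ by induction on $a$.

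Any other monomial of $S$ divisible by $x_a$ has the form $x_a^jvQ$. Here $1\le j<r$, $v\ne x_a$ is a variable, and $Q$ is a monomial free of $x_a$. Its square is $(x_a^{j+1}Q)(x_a^{j-1}v^2Q)$. So it lies in $Z$, by downward induction on $j$.

Thus $h_\ell\in Z$, and so $q'\in Z$. Since $y(f')=0$ and $q'$ is a key for $f'$, we get $S_r(z)\subseteq Z$. Hence $Z=S$. $\square$

By (10), a certificate for $f$ on a subspace containing $U_f$ satisfies $y(f')=0$. So Claim 1 and induction on $j$ give $T^{\ell+j}(S)\supseteq T'^{\,j}(S_r(z))$ for all $j\ge0$. For $j=\operatorname{sd}(f')-1$, the right-hand side is not contained in $U_{f'}$. By Claim 2, $T^{\ell+j}(S)\ne U_f$. Therefore $\operatorname{sd}(f)\ge\ell+\operatorname{sd}(f')$. $\square$

We now prove the bound. Put $\eta=\sqrt{n/r}$. We may assume $\eta>3$, since otherwise the bound is trivial. Let $p$ be the odd integer in $[\eta,\eta+2)$. Then $5\le p\le n$ and $p<5\eta/3$. Put $m=p-1$, $R=\lfloor n/p\rfloor$ and $k_0=n+1-Rp$, so that $1\le k_0\le p$.

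Start with the sum of the squares of all monomials of degree $r$ in $z_1,\dots,z_{k_0}$ other than $z_1^r$. This is the zero form if $k_0=1$. It has the key $z_1^r$. It vanishes at $(1,0,\dots,0)$, so its singularity degree is at least one. Applying Lemma B.1 $R$ times gives a nonzero form $f$ in $n+1$ variables.

Let $\nu(k)$ and $\mu(k)$ be the numbers of monomials of degrees $r$ and $r-1$ in $k$ variables, both taken to be zero for $k\le0$. Then $\nu(k)-\nu(k-1)=\mu(k)$ and $\mu$ is nondecreasing. So $p\,\mu(k)\ge\nu(k)-\nu(k-p)$, and

$$\operatorname{sd}(f)\ \ge\ \sum_{j=1}^R\bigl((p-1)\,\mu(n+1-jp)-1\bigr)\ \ge\ \Bigl(1-\frac1p\Bigr)\nu(n+1-p)-\frac np .$$

We have

$$\frac{\nu(n+1-p)}N=\prod_{i=1}^r\Bigl(1-\frac p{n+i}\Bigr)\ge1-\frac{rp}n,\qquad N\ge\binom{n+2}2\ge3n .$$

Therefore

$$\frac{\operatorname{sd}(f)}N\ \ge\ 1-\frac4{3p}-\frac p{\eta^2}\ \ge\ 1-\frac4{3\eta}-\frac5{3\eta}\ =\ 1-3\sqrt{\frac rn}.$$

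It remains to make $f$ full. Let $X$ denote all $n+1$ variables, and take $0\ne g\in U_f$. Each coefficient of $g(CX)$ is a polynomial in the entries of the matrix $C$. It is not the zero polynomial: if every column of $C$ is a vector $v$ with $g(v)\ne0$, then $g(CX)=g(v)(\sum_iX_i)^r$.

So some invertible $C$ makes all these coefficients nonzero. Then $f(CX)$ is full and has the same singularity degree as $f$. Dehomogenizing it completes the proof of Theorem 3.7. $\square$
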